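# Convex Programs of Polynomial Size for Accurate Inference in Binary Markov Random Fields of Spectral Width Below One

Claude

*Autonomous unpublished manuscript*

***Abstract*—Convex relaxations of the marginalization problem are easy to solve, but their errors are usually beyond the user's control. We show that the error can be made arbitrarily small, at polynomial cost, for every binary pairwise Markov random field whose coupling matrix has its eigenvalues in an interval of length $1-\delta$. The graph, the signs of the couplings and the external fields are arbitrary. We place $O(\delta^{-3}\log^5(n/\delta\varepsilon))$ copies of an $n$-node model on a two-dimensional torus, couple them by a Gaussian kernel, and perturb them by correlated Gaussian noise. The naive mean field problem for this system is concave. Its expected optimal value is within $\varepsilon$ of the log partition function, and rounding its optimizer gives a sample within $\varepsilon$ in total variation. With polynomially many copies, one draw of the noise gives, with high probability, a semidefinite-constrained program that recovers the log partition function and all node and pair marginals to within $\varepsilon$, after an explicit log-determinant correction, simultaneously for all such models with fields in a prescribed range. The same construction approximates the log volume of a well-bounded convex body $K$ by the maximum of a concave quadratic over a polynomial Cartesian power of $K$. The results rest on a finite, quantitative form of Parisi–Sourlas dimensional reduction.**

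***Index Terms*—Convex relaxation, dimensional reduction, log partition function, Markov random field, mean field, semidefinite programming.**

## I. Introduction

The marginal probabilities of a graphical model solve a convex optimization problem: a linear function plus an entropy is maximized over the marginal polytope. For a graph with cycles, neither the entropy nor the polytope is tractable. Wainwright and Jordan [1] replaced the first by the entropy of a Gaussian and the second by a semidefinite constraint. The resulting log-determinant relaxation has a unique optimum, and in their denoising experiments it remained stable where the sum-product algorithm did not. Its error, however, is whatever the Gaussian bound makes it. The question behind their work is whether a tractable convex program can be as accurate as one wishes.

Later work has answered parts of this question. Reweighted tree entropies [2] and quantum entropies [3] give other upper bounds. Rounding arguments give multiplicative guarantees for the log partition function [4], and additive guarantees for dense models [5], [6]; at polynomial size, these additive errors grow as a power of the number of nodes. Gaussian corrections to mean field [7] have been justified asymptotically for random couplings at high temperature [8]. Linear programs reach arbitrary accuracy for certain systems of bounded degree [9], and concave programs underlie a recent subexponential algorithm for counting bipartite independent sets [10]. For dense models with couplings of both signs, we know of no earlier convex relaxation of polynomial size whose absolute error can be made inverse polynomial.

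Monte Carlo methods do achieve such accuracy. Call the difference between the extreme eigenvalues of the coupling matrix its *spectral width*. When the width is below one, the model is a log-concave mixture of product distributions [11] and the Gibbs sampler mixes rapidly [12]. For any fixed width above one, approximating the partition function is NP-hard [13].

We show that convex optimization matches this accuracy for every fixed width below one. There are three main results.

1. *Mean field on polylogarithmically many noisy copies is nearly exact* (Theorem 2). It gives a nearly unbiased estimate of the log partition function and a nearly exact sample. The sample can be computed with polylogarithmically many matrix–vector products.
2. *One semidefinite-constrained program serves all models at once* (Theorem 4). Its constraint set and its entropy surrogate do not depend on the model parameters. These enter linearly, apart from an explicit additive log-determinant.
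3. *Log volume is the value of a quadratic program* (Theorem 5). This follows from a general statement about log-concave integrals (Theorem 3).

Randomized polynomial-time algorithms for these problems were already known [12], [14]. Our point is that a single explicit convex program suffices.

The idea that we borrow is the dimensional reduction of Parisi and Sourlas [15]: the ground state of a suitable random-field model in two dimensions has a Gibbs distribution as its one-point law. Rigorous versions for elliptic equations are due to Klein, Landau and Perez [16] and to Albeverio, De Vecchi and Gubinelli [17]. Theorem 1 is this principle for a Gaussian kernel. We include an elementary proof, but claim no credit for the principle. Our contribution is its reduction to finite programs, with bounds that are explicit in the dimension and uniform over models, and the consequences for inference.

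Sampling by optimizing a randomly perturbed objective is also the idea of perturb-and-MAP [18], [19] and randomize-then-optimize [20]. Outside the Gaussian case, those methods generally need exponentially many perturbations, or a correction step, to be exact. Parallel Ising samplers of polylogarithmic depth appear in [21], and samplers with polylogarithmically many gradient evaluations were obtained in [22] under an incoherence assumption.

Section II sets up the problem. Section III gives an exact variational formulation on the plane. Section IV derives the finite relaxations, and Section V applies them to volumes. Technical proofs are in the Appendix.

## II. Background and Problem Setup

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line. We take $\delta,\varepsilon,\beta\in(0,1/2]$ and put $\rho=1-\delta$.

### A. Binary Markov Random Fields

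For $\theta=(h,J)$, with $h\in\mathbb R^n$ and $J$ symmetric, let
$$P_\theta(x)=\exp\left\{h\cdot x+\tfrac12x^TJx-A(\theta)\right\},\qquad x\in\{-1,1\}^n. \tag{1}$$
Adding $tI$ to $J$ leaves $P_\theta$ unchanged and adds $tn/2$ to the log partition function $A(\theta)$. A model of spectral width at most $1-\delta$ can therefore be normalized so that
$$0\preceq J\preceq(1-\delta)I. \tag{2}$$
In the denoising problem of [1], observations change only $h$. Thus (2) holds for every posterior whenever it holds for the prior. We write $H(m)$ for the entropy of a $\{-1,1\}$ variable with mean $m$.

### B. Gaussian Integrals

Let $\mathcal C_\delta$ be the class of convex functions $W:\mathbb R^n\to\mathbb R$ whose gradient is $\rho$-Lipschitz. For a standard Gaussian vector $g$, define
$$\Psi(W)=\log\mathbb E\,e^{W(g)},\qquad \pi_W(dy)\propto e^{W(y)-|y|^2/2}\,dy .$$
After rescaling, every strongly log-concave density with a Lipschitz log-gradient has this form.

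Under (2), put $B=J^{1/2}$ and
$$W_\theta(y)=\sum_i\log 2\cosh\big(h_i+(By)_i\big). \tag{3}$$
Then $W_\theta\in\mathcal C_\delta$ and $|\nabla W_\theta|\le\sqrt n$. Consider the joint density proportional to $\exp\{x\cdot(h+By)-|y|^2/2\}$. Its two marginals are $P_\theta$ and $\pi_{W_\theta}$, and $\Psi(W_\theta)=A(\theta)$. Given $y$, the spins are independent with mean vector $\tanh(h+By)$. This is the mixture representation used in [11].

We will use Gaussian concentration [23] in the following form. If a measurable function $F$ of a Gaussian vector or process is $a$-Lipschitz along Cameron–Martin directions, then $\operatorname{Var}F\le a^2$ and $\mathbb P(|F-\mathbb EF|>t)\le2e^{-t^2/2a^2}$.

### C. A Concave Program

All programs in this paper are instances of the following one. Here $W^*$ denotes the conjugate dual of $W$.

*Lemma 1:* Let $W\in\mathcal C_\delta$, let $\Omega$ be a probability space, and let $\mathcal K$ be a self-adjoint operator of norm at most one on $L^2(\Omega;\mathbb R^n)$. For each $\eta\in L^2$, the equation
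$$\phi=\eta+\mathcal K\nabla W(\phi) \tag{4}$$
has a unique solution, which is $\delta^{-1}$-Lipschitz in $\eta$. Both $\phi$ and $p=\nabla W(\phi)$ have norm at most $(\|\eta\|+|\nabla W(0)|)/\delta$. Moreover, $p$ is the unique maximizer in
$$\mathcal V:=\max_{p'}\left\{\langle\eta,p'\rangle+\tfrac12\langle p',\mathcal Kp'\rangle-\mathbb E\,W^*(p')\right\}=\mathbb E\left[W(\phi)-\tfrac12\,p\cdot(\phi-\eta)\right]. \tag{5}$$
If $\mathcal K$ is positive and invertible, then also
$$\mathcal V=\max_y\left\{\mathbb E\,W(y)-\tfrac12\langle y-\eta,\mathcal K^{-1}(y-\eta)\rangle\right\}, \tag{6}$$
with the maximum attained at $y=\phi$.

*Proof:* The right side of (4) is a $\rho$-contraction. This gives existence, uniqueness and the bounds. The function $W^*$ is $\rho^{-1}$-strongly convex, so the objective in (5) is strongly concave. Its optimality condition is $\eta+\mathcal Kp\in\partial W^*(p)$, which is (4). The value follows from $W^*(p)=p\cdot\phi-W(\phi)$. In (6) we have $\mathcal K^{-1}\succeq I$, so the objective is concave. It is stationary at $\phi$ and has the same value there. □

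## III. An Exact Variational Formulation on the Plane

Let $k(u)=e^{-\pi|u|^2}$ for $u\in\mathbb R^2$. This function is a probability density and is its own Fourier transform. Also $k=q*q$, where $q(u)=2e^{-2\pi|u|^2}$.

Let $\eta:\mathbb R^2\to\mathbb R^n$ be the convolution of $q$ with $\mathbb R^n$-valued white noise. Its coordinates are independent stationary Gaussian fields with covariance $k(u-v)$. Almost surely it is smooth, and its derivatives grow at most polynomially.

Translations act by unitary operators $U_u$ on square-integrable functions of $\eta$. Apply Lemma 1 with $\mathcal K=\int k(u)U_u\,du$ and input $\eta(0)$. Translating the solution gives a stationary field $\phi$ with
$$\phi=\eta+k*\nabla W(\phi). \tag{7}$$
Writing $p=\nabla W(\phi)$ and $R=(\sqrt n+|\nabla W(0)|)/\delta$, we have
$$\|\phi(0)\|,\ \|p(0)\|\le R,\qquad \|\phi(u)-\phi(0)\|\le\frac{\|\eta(u)-\eta(0)\|}{\delta}\le CR|u| . \tag{8}$$

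### A. An Integration by Parts Identity

Call $W$ *regular* if it is smooth and its derivatives of every positive order are bounded. For regular $W$, equation (7) can be solved path by path, by a contraction for $\phi-\eta$ in the space of bounded continuous functions. By uniqueness, this gives the same field.

Let $D$ denote multiplication by the matrix $D(u)=\nabla^2W(\phi(u))$, and let $k$ also denote convolution by $k$. Define
$$\Gamma=\sum_{j\ge0}k(Dk)^j,\qquad \mathcal R=(I-kD)^{-1}=I+\Gamma D .$$
The kernel of $\Gamma$ is continuous and satisfies $\Gamma(u,v)^T=\Gamma(v,u)$. Its norm is at most $\sum_j\rho^jk^{*(j+1)}(u-v)$, a deterministic function with exponential decay.

*Lemma 2:* Let $W$ be regular, and let $f(y_1,y_2)$ be a bounded function with bounded continuous gradient. For $u,v\in\mathbb R^2$ and $\ell\in\{1,2\}$,
$$\mathbb E\big[f(\phi(u),\phi(v))\,\partial_\ell\phi(u)\big]=-2\pi(u-v)_\ell\;\mathbb E\big[\Gamma(u,v)\,\nabla_{y_2}f(\phi(u),\phi(v))\big]. \tag{9}$$

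Relations of this kind are known in physics as supersymmetric Ward identities. The proof is in Appendix A.

### B. Dimensional Reduction

*Theorem 1:* For every $W\in\mathcal C_\delta$, the vector $\phi(0)$ has law $\pi_W$, and the value (5) of the planar program equals $\Psi(W)$.

*Proof:* First let $W$ be regular. Fix $\chi\in C_c^\infty(\mathbb R^n)$ and define
$$a(u)=\mathbb E\big[\chi(\phi(0))\,(\phi(u)-p(u))\big],\qquad \gamma(u)=\mathbb E\big[(I-D(u))\,\Gamma(u,0)\,\nabla\chi(\phi(0))\big].$$
Since $\partial_\ell(\phi-p)=(I-D)\partial_\ell\phi$, Lemma 2 applied entry by entry gives $\partial_\ell a(u)=-2\pi u_\ell\gamma(u)$. Let $\bar a(t)$ be the mean of $a$ over the circle of radius $t$. Integrating along rays gives
$$a(0)-\bar a(t)=\int_{|u|\le t}\gamma(u)\,du .$$
This is the step that requires two dimensions. Integrating $\Gamma=k+kD\Gamma$ in its first argument gives $\int(I-D(u))\Gamma(u,0)\,du=I$. Hence $\bar a(t)$ converges to $a(0)-\mathbb E\nabla\chi(\phi(0))$ as $t\to\infty$.

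The means of $a$ over large discs have the same limit. Now $\phi-p=\eta+(k*p-p)$. The mean of $\eta$ over a large disc tends to zero in $L^2$. The mean of $k*p-p$ tends to zero uniformly, because $p$ is bounded. So the limit is zero, and the law $\nu$ of $\phi(0)$ satisfies
$$\int\chi(y)\,(y-\nabla W(y))\,d\nu=\int\nabla\chi\,d\nu\qquad\text{for all }\chi .$$
Thus $e^{|y|^2/2-W(y)}\nu$ has zero distributional gradient, and $\nu=\pi_W$.

For general $W$, let $W_j$ be the infimal convolution of $W$ with $j|\cdot|$, mollified at scale $1/j$. For large $j$, the function $W_j$ is regular and lies in $\mathcal C_\delta$. Both $W_j\to W$ and $\nabla W_j\to\nabla W$ pointwise. By dominated convergence, $\pi_{W_j}\to\pi_W$, and the corresponding fields satisfy
$$\|\phi_j(0)-\phi(0)\|\le\delta^{-1}\|(\nabla W_j-\nabla W)(\phi(0))\|\to0 .$$
This proves the first claim.

For the value, let $\phi_t$, $p_t$ and $\mathcal V_t$ be the objects of Lemma 1 for the potential $tW$, where $0\le t\le1$. By contraction, $\phi_t$ and $p_t$ are Lipschitz in $t$. Put
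$$\mathcal L(t,p)=t\,\mathbb E\,W(\eta(0)+\mathcal Kp)-\tfrac12\langle p,\mathcal Kp\rangle .$$
Then $\mathcal V_t=\mathcal L(t,p_t)$. The gradient of $\mathcal L(t,\cdot)$ is Lipschitz and vanishes at $p_t$. Therefore
$$\frac{d}{dt}\mathcal V_t=\mathbb E\,W(\phi_t)=\int W\,d\pi_{tW}=\frac d{dt}\Psi(tW).$$
Both $\mathcal V_t$ and $\Psi(tW)$ vanish at $t=0$. □

As an illustration, take $W(y)=\frac12y^TJy$. The program decouples in the Fourier domain, and its value is
$$\frac12\int_{\mathbb R^2}k(\xi)\operatorname{tr}\left[J(I-k(\xi)J)^{-1}\right]d\xi=\frac12\int_0^1\operatorname{tr}\left[J(I-tJ)^{-1}\right]dt=-\frac12\log\det(I-J).$$
The planar program is thus a nonlinear extension of the log-determinant.

## IV. Finite Relaxations

### A. Discretization on a Torus

Fix a mesh $s\in(0,1]$ and an integer $\kappa$ with $L:=\kappa s\ge2$. The copies of the model are indexed by the torus $\mathbb T=(\mathbb Z/\kappa\mathbb Z)^2$, which has $N=\kappa^2$ points. Define
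$$\tau=\sum_{z\in\mathbb Z^2}k(sz),\qquad\omega(z)=\frac{k(sz)}{\tau},\qquad G_{aa'}=\sum_{z\equiv a-a'\ (\mathrm{mod}\ \kappa)}\omega(z).$$
Poisson summation gives $s^{-2}\le\tau\le2s^{-2}$ and
$$\widehat\omega(\xi):=\sum_z\omega(z)e^{2\pi isz\cdot\xi}=\frac{\sum_{j\in\mathbb Z^2}k(\xi-j/s)}{\sum_{j\in\mathbb Z^2}k(j/s)}\in(0,1]. \tag{10}$$
Hence $G$ is a stochastic matrix with $0\prec G\preceq I$.

Let $(\zeta_a)_{a\in\mathbb T}$ be centered jointly Gaussian vectors in $\mathbb R^n$ with
$$\mathbb E\,\zeta_a\zeta_{a'}^T=\tau G_{aa'}I. \tag{11}$$
Note that $\tau G_{aa}\le2$. For each realization of $\zeta$, apply Lemma 1 on $\mathbb T$ with the uniform measure, the operator $G$ and the input $\zeta$. Denote the solution by $\widehat\phi$ and the value by $\mathcal V_N(W)$.

The discretization error is governed by the quadrature error of the planar field,
$$r=\Big\|(k*p)(0)-\sum_z\omega(z)\,p(sz)\Big\| .$$

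*Lemma 3:* Let $W\in\mathcal C_\delta$ and $\Delta=\delta^{-1}\big(r+\sqrt n\,e^{-\sqrt\delta L/2}\big)$. There is a coupling of $\zeta$ and $\eta$ under which $(\mathbb E|\widehat\phi_0-\phi(0)|^2)^{1/2}\le C\Delta$. Moreover,
$$|\mathbb E\,\mathcal V_N(W)-\Psi(W)|\le CR\Delta .$$

*Lemma 4:* For every $W\in\mathcal C_\delta$, we have $r\le CRs$. For the potentials (3), we have $r\le CR\exp\{-c(\delta/s)^{2/3}\}$.

These lemmas are proved in Appendices B and C.

### B. Mean Field on Polylogarithmically Many Copies

Give each copy $a\in\mathbb T$ a vector of mean parameters $m_a\in[-1,1]^n$, and define
$$F(m)=\frac1N\sum_a\Big\{(h+B\zeta_a)\cdot m_a+\sum_iH(m_{ai})\Big\}+\frac1{2N}\sum_{a,a'}G_{aa'}\,m_a^TJm_{a'}. \tag{12}$$
Up to the factor $1/N$, this is the naive mean field objective of a binary model with couplings $G\otimes J$.

*Theorem 2:* Let $\Lambda=\log(n/\delta\varepsilon)$. There is a choice of $(s,\kappa)$, depending only on $(n,\delta,\varepsilon)$, with
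$$N=O(\delta^{-3}\Lambda^5),$$
for which the following hold for every $h\in\mathbb R^n$ and every $J$ satisfying (2).

a) For every $\zeta$, the function $F$ is strongly concave.

b) Its maximum $F^\star$ satisfies $|\mathbb EF^\star-A(\theta)|\le\varepsilon$ and $\mathbb P(|F^\star-\mathbb EF^\star|>t)\le2e^{-t^2/2n}$.

c) Let $\widehat m$ be the maximizer, and draw independent spins with mean vector $\widehat m_0$. The law of the result, averaged over $\zeta$, is within $\varepsilon$ of $P_\theta$ in total variation.

*Proof:* Part a) follows from $H''\le-1$ and $G\otimes J\preceq\rho I$. The optimality condition is
$$m_a=\tanh\big(h+B\zeta_a+J(Gm)_a\big). \tag{13}$$
It is solved by $\widehat m_a=\tanh(h+B\widehat\phi_a)$, where $\widehat\phi$ is the solution for $W_\theta$. The identity $H(\tanh t)=\log2\cosh t-t\tanh t$ and (5) then give $F^\star=\mathcal V_N(W_\theta)$.

Here $R\le2\sqrt n/\delta$, whatever $h$ may be. Choose $s=c\delta\Lambda^{-3/2}$ with $c$ small, and let $\kappa$ be the least integer with $L\ge C\Lambda/\sqrt\delta$, with $C$ large. Then $N=L^2/s^2$ has the stated order. By Lemma 4, these constants can be chosen so that $\Delta$ is smaller than any prescribed fixed power of $\delta\varepsilon/n$. Lemma 3 now gives the bias bound in b).

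For the tail bound, write $\zeta=\sqrt\tau\,G^{1/2}g$ with $g$ standard Gaussian in $\mathbb R^{nN}$. For each $m$, the objective (12) is Lipschitz in $g$ with constant $\sqrt{n\tau/N}\le\sqrt{2n}/L\le\sqrt n$. The same is therefore true of $F^\star$.

For c), Theorem 1 and Section II-B show that independent spins with means $\tanh(h+B\phi(0))$ have law exactly $P_\theta$. Under the coupling of Lemma 3, the two spin vectors can be made to differ with probability at most $\frac12\sqrt n\,\mathbb E|\widehat\phi_0-\phi(0)|\le C\sqrt n\Delta\le\varepsilon$. □

By part b), the average of $O(n\varepsilon^{-2}\log(1/\beta))$ independent optimal values is within $2\varepsilon$ of $A(\theta)$ with probability at least $1-\beta$.

### C. One Draw of the Noise for All Models

On a larger torus, the optimal value concentrates so strongly that the noise can be fixed in advance. Define
$$d(W,W')=\sup_y\frac{|W(y)-W'(y)|}{1+|y|^2}.$$

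*Theorem 3:* Let $\mathcal W\subset\mathcal C_\delta$, and let $R\ge(\sqrt n+|\nabla W(0)|)/\delta$ for all $W\in\mathcal W$. Suppose that $\mathcal W$ is a union of $\mathcal N$ sets of $d$-diameter at most $\varepsilon/(50R^2)$. There is a choice of $(s,\kappa)$ with
$$N=O\big(R^6\delta^{-3}\varepsilon^{-4}\log^2(\mathcal NR/\varepsilon\beta)\big)$$
such that, with probability at least $1-\beta$ over $\zeta$,
$$|\mathcal V_N(W)-\Psi(W)|\le\varepsilon\qquad\text{for all }W\in\mathcal W .$$

*Proof:* Choose $s=c\delta\varepsilon/R^2$, and the least $\kappa$ with $L\ge CR\delta^{-1/2}\varepsilon^{-1}\log(\mathcal NR/\varepsilon\beta)$. By Lemmas 3 and 4, the bias of $\mathcal V_N(W)$ is at most $\varepsilon/4$ for every $W\in\mathcal W$.

Let $\|\cdot\|_{\mathbb T}$ be the root mean square norm over the copies. In this norm, $\zeta$ is a $\sigma$-Lipschitz function of a standard Gaussian vector, where $\sigma=\sqrt{\tau/N}\le\sqrt2/L$. Also $\mathbb E\|\zeta\|_{\mathbb T}\le\sqrt{2n}$. So the event $\mathcal E=\{\|\zeta\|_{\mathbb T}\le3\sqrt n\}$ fails with probability at most $e^{-1/\sigma^2}\le\beta/2$.

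By (5), the value is convex in $\zeta$ with gradient $\nabla W(\widehat\phi)$. By Lemma 1, this gradient has norm at most $3R+Z/\delta$, where $Z=(\|\zeta\|_{\mathbb T}-3\sqrt n)_+$. Let $\widetilde{\mathcal V}(W)$ be the value obtained after projecting $\zeta$ onto the ball that defines $\mathcal E$. It is $3R\sigma$-Lipschitz in the underlying Gaussian vector. Since $\mathbb EZ^2\le\sigma^2$,
$$\mathbb E|\mathcal V_N(W)-\widetilde{\mathcal V}(W)|\le\mathbb E\,[Z(3R+Z/\delta)]\le4R\sigma\le\varepsilon/4 .$$

Pick one representative from each of the $\mathcal N$ sets. By concentration and a union bound, $\widetilde{\mathcal V}$ is within $\varepsilon/4$ of its mean for all representatives, except with probability $2\mathcal Ne^{-c\varepsilon^2L^2/R^2}\le\beta/2$. When this holds together with $\mathcal E$, every representative has $|\mathcal V_N-\Psi|\le3\varepsilon/4$.

Finally, on $\mathcal E$ the maximizers in (6) have norm at most $3R$, so
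$$|\mathcal V_N(W)-\mathcal V_N(W')|\le(1+9R^2)\,d(W,W').$$
Jensen's inequality gives $\Psi(W')-\Psi(W)\ge\int(W'-W)\,d\pi_W$, and $\int|y|^2d\pi_W\le R^2$ by Theorem 1 and (8). By symmetry, $|\Psi(W)-\Psi(W')|\le(1+R^2)\,d(W,W')$. Within one set, these two errors add up to less than $\varepsilon/4$. □

### D. A Universal Semidefinite Relaxation

The couplings enter (12) through both $J$ and $J^{1/2}$. A different Gaussian representation makes the dependence linear and leads back to the form of relaxation proposed in [1].

The variables are vectors $m_a\in[-1,1]^n$ and $y_a\in\mathbb R^n$ for $a\in\mathbb T$, and symmetric matrices $S$ and $T$. They are subject to
$$S\succeq\frac1N\sum_am_am_a^T,\qquad T\succeq\frac1N\sum_a(m_a-y_a)(m_a-y_a)^T. \tag{14}$$
By Schur complements, these are two linear matrix inequalities of order $n+N$. The entropy surrogate is
$$\mathcal H=\frac1N\sum_{a,i}\Big[H(m_{ai})+\frac{m_{ai}^2}2\Big]-\frac12\operatorname{tr}S+\frac1{2N}\Big[\sum_a|y_a|^2-\sum_{a,a'}(G^{-1})_{aa'}(y_a-\zeta_a)\cdot(y_{a'}-\zeta_{a'})\Big].$$
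It is concave, because $H''\le-1$ and $G^{-1}\succeq I$. Neither (14) nor $\mathcal H$ involves $\theta$. With $\bar m=N^{-1}\sum_am_a$, define
$$\mathcal B(\theta)=\max_{(14)}\left\{h\cdot\bar m+\tfrac12\operatorname{tr}\big[J(S-T)\big]+\mathcal H\right\}. \tag{15}$$

For $b\ge1$, let
$$\Theta(\delta,b)=\{(h,J):\ \|h\|_\infty\le b,\ \ \delta I\preceq J\preceq(1-\delta)I\}.$$
Any coupling matrix of spectral width at most $1-2\delta$ can be shifted into this range.

*Theorem 4:* There is a choice of $(s,\kappa)$, with $N$ polynomial in $n$, $1/\delta$, $1/\varepsilon$, $\log b$ and $\log(1/\beta)$, such that the following holds with probability at least $1-\beta$ over $\zeta$. For every $\theta\in\Theta(\delta,b)$,
$$\Big|A(\theta)-\mathcal B(\theta)-\tfrac12\log\det J\Big|\le\varepsilon, \tag{16}$$
and every maximizer in (15) satisfies, for all $i$ and all $j\ne i$,
$$|\bar m_i-\mathbb E_\theta x_i|\le\varepsilon,\qquad\big|(S-T+J^{-1})_{ij}-\mathbb E_\theta x_ix_j\big|\le\varepsilon. \tag{17}$$

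*Proof:* For $\theta$ in the larger set $\Theta'=\Theta(\delta/2,b+1)$, define
$$\widetilde W_\theta(y)=\tfrac12y^T(I-J)y+\sum_i\log2\cosh\big(h_i+(Jy)_i\big).$$
Its Hessian lies between $I-J$ and $I-J+J^2$, so $\widetilde W_\theta\in\mathcal C_{\delta/4}$. Also $|\nabla\widetilde W_\theta(0)|\le\sqrt n$. Writing the product of hyperbolic cosines as a sum over $x$ and integrating over $y$ gives
$$\Psi(\widetilde W_\theta)=A(\theta)-\tfrac12\log\det J=:A^\circ(\theta).$$

By conjugate duality for $\log2\cosh$,
$$\widetilde W_\theta(y)=\tfrac12|y|^2+\max_{m\in[-1,1]^n}\Big\{h\cdot m+\sum_iH(m_i)+\tfrac12m^TJm-\tfrac12(m-y)^TJ(m-y)\Big\}.$$
In (15), the coefficients of $S$ and $T$ are $(J-I)/2$ and $-J/2$. Both are negative definite, so both constraints (14) are tight at the optimum. Comparing with (6) shows that $\mathcal B(\theta)=\mathcal V_N(\widetilde W_\theta)$.

Next,
$$|\widetilde W_\theta(y)-\widetilde W_{\theta'}(y)|\le\|h-h'\|_1+\|J-J'\|\big(\sqrt n\,|y|+\tfrac12|y|^2\big).$$
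For any accuracy $\varepsilon'$, a grid on $\Theta'$ therefore meets the hypothesis of Theorem 3 with $\log\mathcal N=O(n^2\log(nb/\delta\varepsilon'))$. Put $t=\varepsilon\delta^2/5$ and $\varepsilon'=\varepsilon t/4$. We obtain $|\mathcal B-A^\circ|\le\varepsilon'$ on $\Theta'$, which implies (16).

For (17), fix $\theta\in\Theta(\delta,b)$ and vary either $h_i$ or the symmetric pair $J_{ij}=J_{ji}$ by at most $t$. This segment stays in $\Theta'$. Along it, the second derivative of $A$ is at most $1$, and that of $-\frac12\log\det J$ is at most $4/\delta^2$. Since $\mathcal B$ is convex, each of its subgradients at $\theta$ along the segment differs from the derivative of $A^\circ$ by at most
$$\frac{2\varepsilon'}t+\frac{5t}{2\delta^2}=\varepsilon .$$
A maximizer supplies the subgradients $\bar m_i$ and $(S-T)_{ij}$. The corresponding derivatives of $A^\circ$ are $\mathbb E_\theta x_i$ and $\mathbb E_\theta x_ix_j-(J^{-1})_{ij}$. □

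On the event in Theorem 4, the quantity $\mathcal B(\theta)+\frac12\log\det J+\varepsilon$ is an upper bound on $A(\theta)$ throughout $\Theta(\delta,b)$, and it is tight to within $2\varepsilon$.

### E. Efficient Solution

The program (12) can be solved by iterating its optimality condition. We count operations in real arithmetic.

*Corollary 1:* Under (2), for any $h$, a sample within $2\varepsilon$ of $P_\theta$ in total variation can be drawn using $O(\delta^{-4}\Lambda^6)$ products of $J$ with a vector, arranged in $O(\Lambda/\delta)$ parallel rounds, and $n\cdot\mathrm{poly}(\Lambda/\delta)$ further operations.

*Proof:* Replace $J$ by $J+\delta I/2$, and apply Theorem 2 with $\delta/2$ in place of $\delta$. The binomial series for $J^{1/2}$ in powers of $I-J$ has error at most $(1-\delta/2)^j$ after $j$ terms. The right side of (13) is a $(1-\delta/2)$-contraction in $\|\cdot\|_{\mathbb T}$, and its fixed point is $(2/\delta)$-Lipschitz in $B\zeta$. Hence $O(\Lambda/\delta)$ terms of the series and $O(\Lambda/\delta)$ iterations determine $\widehat m_0$ with expected $\ell^1$ error at most $\varepsilon$. Each term and each iteration takes $N$ products with $J$, which can be done in parallel. □

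For fixed $\delta$, the cost is $n\cdot\mathrm{polylog}(n/\varepsilon)$ whenever $J$ can be applied in $n\cdot\mathrm{polylog}\,n$ operations. Examples are dense convolutions and couplings that are diagonal in a fast wavelet basis.

## V. Application to Volumes

Theorem 3 is not tied to binary variables, and smoothing lets it handle hard constraints. Call a convex body $K\subset\mathbb R^n$ *$R_0$-bounded* if it contains a ball of radius one and lies in the ball of radius $R_0$ about the origin.

*Theorem 5:* There is a random concave quadratic function $Q$ on $(\mathbb R^n)^N$, with $N$ polynomial in $n$, $R_0$, $1/\varepsilon$ and $\log(1/\beta)$, such that each $R_0$-bounded body $K$ satisfies
$$\Big|\log\operatorname{vol}K-\max_{z_a\in K,\ a\in\mathbb T}Q(z)\Big|\le\varepsilon \tag{18}$$
with probability at least $1-\beta$. If $N$ is also allowed to be polynomial in $M$, then with the same probability (18) holds simultaneously for all $R_0$-bounded polytopes with at most $M$ facets.

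*Proof:* Put $\lambda=Cn/\varepsilon$ and $\delta=\varepsilon/(\lambda R_0)^2$, and define
$$W_K(y)=\rho\max_{z\in K}\left\{\lambda\,y\cdot z-\tfrac12\lambda^2|z|^2\right\}=\tfrac\rho2\left(|y|^2-\operatorname{dist}(y,\lambda K)^2\right).$$
Its gradient is $\rho$ times the projection onto $\lambda K$. Thus $W_K\in\mathcal C_\delta$ and $|\nabla W_K(0)|\le\lambda R_0$. We have
$$(2\pi)^{n/2}e^{\Psi(W_K)}=\int\exp\left\{-\tfrac\delta2|y|^2-\tfrac\rho2\operatorname{dist}(y,\lambda K)^2\right\}dy .$$
Restricting to $\lambda K$ shows that the integral is at least $e^{-\varepsilon/2}\operatorname{vol}(\lambda K)$.

For an upper bound, note that the $t$-neighborhood of $\lambda K$ lies in a translate of $(1+t/\lambda)\lambda K$. Let $Z$ satisfy $\mathbb P(Z>t)=e^{-\rho t^2/2}$. Integrating over level sets bounds the integral by
$$\operatorname{vol}(\lambda K)\,\mathbb E(1+Z/\lambda)^n\le\operatorname{vol}(\lambda K)\,\mathbb Ee^{nZ/\lambda}\le e^{\varepsilon/2}\operatorname{vol}(\lambda K).$$

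The conjugate $W_K^*(p)$ equals $|p|^2/2\rho$ on $\rho\lambda K$ and is infinite elsewhere. By (5), the quantity $\mathcal V_N(W_K)+\frac n2\log(2\pi/\lambda^2)$ is therefore the maximum over $K^N$ of
$$Q(z)=\frac{\rho\lambda}N\sum_a\Big\{\zeta_a\cdot z_a+\frac{\rho\lambda}2\,z_a\cdot(Gz)_a-\frac\lambda2|z_a|^2\Big\}+\frac n2\log\frac{2\pi}{\lambda^2}.$$
This function is concave and does not depend on $K$. Theorem 3, with $\mathcal N=1$ and accuracy $\varepsilon/2$, gives (18).

For the uniform statement, describe each polytope by $M$ unit normals and $M$ offsets in $[-R_0,R_0]$. Suppose that corresponding normals and offsets of $K$ and $K'$ differ by at most $t$. A point $z\in K$ then violates each constraint of $K'$ by at most $e=2R_0t$. If $z'$ is the center of a unit ball in $K'$, then $(z+ez')/(1+e)\in K'$. So the Hausdorff distance between the polytopes is at most $4R_0^2t$, and $d(W_K,W_{K'})\le8\lambda^2R_0^3t$. Theorem 3 now applies with $\log\mathcal N=O(Mn\log(nR_0/\varepsilon))$. □

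For a polytope, (18) is an ordinary convex quadratic program with $MN$ linear inequalities.

## VI. Discussion

The relaxation of [1] smooths a discrete model once and bounds its entropy by that of a Gaussian. We have shown that, below spectral width one, an array of copies with correlated Gaussian perturbations removes the error of this approach to any desired accuracy and keeps the problem convex. By [13], no efficiently constructible and solvable program can do the same for a fixed width above one unless $\mathrm{NP}=\mathrm{RP}$.

Several limitations remain. The noise in Theorems 3–5 is drawn at random, and we do not know how to construct a good draw or to certify one. Consequently, the upper bound after Theorem 4 holds with high probability and is not a deterministic certificate. The polynomials in those theorems have high degree, and we have not tested any of the programs numerically. Finally, the program (15) represents $A(\theta)-\frac12\log\det J$. Whether $A$ itself has an equally accurate representation of polynomial size that is linear in $\theta$ is left open.

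## Appendix

### A. Proof of Lemma 2

Differentiating (7) in space gives $\partial_\ell\phi=\partial_\ell\eta+kD\,\partial_\ell\phi$. These derivatives grow at most polynomially, so iteration yields
$$\partial_\ell\phi(u)=\int\mathcal R(u,dw)\,\partial_\ell\eta(w). \tag{19}$$
Now perturb $\eta$ in a bounded continuous direction $\psi$, and denote the derivative by a dot. The implicit function theorem gives
$$\dot\phi=\mathcal R\psi,\qquad\dot D=\nabla^3W(\phi)[\dot\phi],\qquad\dot{\mathcal R}=\Gamma\dot D\,\mathcal R .$$

The Gaussian integration by parts formula states that $\mathbb E[Z\,\partial_\ell\eta_j(w)]=\mathbb E\dot Z$, where the direction is the covariance
$$\psi_{w,j}(z)=\mathbb E[\partial_\ell\eta_j(w)\,\eta(z)]=-2\pi(w-z)_\ell\,k(w-z)\,e_j .$$
Insert (19) into the left side of (9) and apply this formula for each $w$ and $j$. The derivative falls either on $f$ or on $\mathcal R$. In every resulting term, the sum over $j$ and the integral over $w$ combine into the kernel
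$$\Xi_{ii'}(z,z')=\sum_j\int\mathcal R_{ij}(z,dw)\,(\mathcal R\psi_{w,j})_{i'}(z').$$
All integrals converge absolutely, by the deterministic bound on $\Gamma$ and the regularity of $W$.

Let $X$ be multiplication by the $\ell$th spatial coordinate. Then $\Xi=-2\pi\,\mathcal R(Xk-kX)\mathcal R^T$. We have $\mathcal Rk=k\mathcal R^T=\Gamma$, and $X$ commutes with $D$. Hence
$$\mathcal R(Xk-kX)\mathcal R^T=(I+\Gamma D)X\Gamma-\Gamma X(I+D\Gamma)=X\Gamma-\Gamma X .$$
That is, $\Xi(z,z')=-2\pi(z-z')_\ell\,\Gamma(z,z')$. In particular, $\Xi$ vanishes on the diagonal.

There are three terms to consider.

- The derivative of $\mathcal R$ contributes, in coordinate $i$, the expectation of
$$f\sum_{i_1,i_2,i_3}\int\Gamma_{ii_1}(u,z)\,\partial^3_{i_1i_2i_3}W(\phi(z))\,\Xi_{i_2i_3}(z,z)\,dz=0 .$$
- The derivative of $f$ in its first argument contributes $\mathbb E[\Xi(u,u)\nabla_{y_1}f]=0$.
- The derivative of $f$ in its second argument contributes $\mathbb E[\Xi(u,v)\nabla_{y_2}f]$, which is the right side of (9). □

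### B. Proof of Lemma 3

In this proof, $\|\cdot\|$ is the $L^2$ norm over the noise. Restrict the white noise that defines $\eta$ to the square $[-L/2,L/2)^2$, extend it periodically, and convolve with $q$. The resulting field $\eta^L$ has covariance $\sum_{j\in\mathbb Z^2}k(u-v+Lj)$. Therefore $\zeta_z=\eta^L(sz)$ has the law (11).

Let $t=(L/2-|u|_\infty)_+$. The difference $\eta^L(u)-\eta(u)$ involves $q$ only at arguments of length at least $t$, where $q\le2e^{-\pi t^2}k$. Both $k$ on the plane and its periodization on the square have $L^2$ norm at most $C$. It follows that
$$\|\eta^L(u)-\eta(u)\|\le C\sqrt n\,e^{-\pi t^2}\le C\sqrt n\,e^{-\sqrt\delta L/2}\big(\cosh\sqrt\delta u_1+\cosh\sqrt\delta u_2\big). \tag{20}$$
Write $\alpha(z)$ for the left side at $u=sz$.

Extend $\widehat\phi$ periodically to $\mathbb Z^2$, so that $\widehat\phi=\zeta+\omega*\nabla W(\widehat\phi)$. The function $e(z)=\|\widehat\phi_z-\phi(sz)\|$ is bounded. Subtracting (7) and using stationarity gives $e\le\alpha+r+\rho\,\omega*e$. Hence
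$$e(0)\le\frac r\delta+\sum_{j\ge0}\rho^j(\omega^{*j}*\alpha)(0).$$
By Poisson summation, $\sum_zk(sz-v)$ is largest at $v=0$. Completing the square therefore gives $\sum_z\omega(z)e^{\pm\sqrt\delta sz_\ell}\le e^{\delta/4\pi}$. Since $\rho e^{\delta/4\pi}\le e^{-\delta/2}$, the bound (20) shows that the series is at most $C\delta^{-1}\sqrt n\,e^{-\sqrt\delta L/2}$. Thus $e(0)\le C\Delta$.

For the value, translation invariance on the torus and (5) give
$$\mathbb E\,\mathcal V_N(W)=\mathbb E\left[W(\widehat\phi_0)-\tfrac12\nabla W(\widehat\phi_0)\cdot(\widehat\phi_0-\zeta_0)\right].$$
By Theorem 1, $\Psi(W)$ is the same expression with $(\phi(0),\eta(0))$ in place of $(\widehat\phi_0,\zeta_0)$. These four vectors and the two gradients all have norm at most $2R$, by Lemma 1 and translation invariance. Since $\nabla W$ is $1$-Lipschitz, the Cauchy–Schwarz inequality bounds the difference by $CR\,(e(0)+\alpha(0))\le CR\Delta$. □

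### C. Proof of Lemma 4

Let $\mu$ be the spectral measure of $p$, so that $\mathbb E[p(u)\cdot p(0)]=\int e^{2\pi iu\cdot\xi}\mu(d\xi)$. Its mass is at most $R^2$, and $r^2=\int|\widehat\omega-k|^2d\mu$. By (10), $|\widehat\omega-k|\le1$ everywhere, and $|\widehat\omega-k|\le Ce^{-c/s^2}$ when $|\xi|_\infty\le1/(2s)$. Therefore
$$r^2\le CR^2e^{-c/s^2}+\mu\{|\xi|_\infty>1/(2s)\}. \tag{21}$$
By (8) and Fatou's lemma, $\int|\xi|^2d\mu\le CR^2$. Markov's inequality then gives $r\le CRs$.

Now let $W=W_\theta$, which is regular. Put $v=h+B\phi$ and $m=\tanh v$, so that $p=Bm$. We bound the higher derivatives of each coordinate of $m$, independently of $n$.

Fix $\ell$ and write $\partial=\partial_\ell$. For $j\ge1$,
$$\partial^jv_i(0)=\big(B\,\partial^j\eta(0)\big)_i+\big(B\,(\partial^jk*p)(0)\big)_i. \tag{22}$$
Both terms have mean zero. The first is Gaussian, with variance at most
$$\int(2\pi\xi_\ell)^{2j}k(\xi)\,d\xi\le(4\pi)^jj!\,.$$

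For the second term, shift the white noise by a function $g\in L^2(\mathbb R^2;\mathbb R^n)$. This shifts $\eta$ by $q*g$, which is bounded and continuous and has $L^2(\mathbb R^2)$ norm at most $\|g\|_2$. Comparing the Picard iterates of (7) shows that $\phi$, and hence $p$, changes by at most $\|g\|_2/\delta$ in $L^2(\mathbb R^2)$. Also $\|\partial^jk\|_2^2\le(4\pi)^jj!$. So the second term of (22) is Lipschitz along Cameron–Martin directions with constant $\delta^{-1}\sqrt{(4\pi)^jj!}$. Gaussian concentration gives, for all $t\ge2$,
$$\big(\mathbb E|\partial^jv_i(0)|^t\big)^{1/t}\le C\delta^{-1}\sqrt{t\,(4\pi)^jj!}\,.$$
Consequently $Y=\sum_{j\ge1}|\partial^jv_i(0)|/j!$ satisfies $(\mathbb EY^t)^{1/t}\le C\sqrt t/\delta$.

On the complex disc of radius $1/(1+Y)$, the Taylor series of $v_i$ in the direction $\ell$ stays within distance one of the real number $v_i(0)$. On the strip $|\operatorname{Im}w|\le1$, the function $\tanh w$ is analytic and bounded by $2$. Cauchy's estimate therefore gives $|\partial^jm_i(0)|\le2\,j!\,(1+Y)^j$, and so
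$$\mathbb E|\partial^jm_i(0)|^2\le(Cj^{3/2}/\delta)^{2j}.$$

All these derivatives are stationary and square integrable, so they are also derivatives in mean square. Since $\|B\|\le1$,
$$\int(2\pi\xi_\ell)^{2j}d\mu=\mathbb E|\partial^jp(0)|^2\le n\,(Cj^{3/2}/\delta)^{2j}.$$
The last term of (21) is thus at most $2n\,(Csj^{3/2}/\delta)^{2j}$ for every $j\ge1$. Take $j=\lfloor c(\delta/s)^{2/3}\rfloor$ with $c$ small. If $j\ge1$, the claim follows from (21) and $\sqrt n\le R$. If $j=0$, it follows from $r\le R$. □
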